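# Limits of the axis-type geometric representation for high-dimension, low-sample-size data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yata and Aoshima observed that, when the lengths of high-dimension, low-sample-size (HDLSS) observations do not concentrate, the eigenvectors of the dual sample covariance matrix approach the coordinate axes as the dimension $d$ grows with the sample size $n$ fixed. We determine how fast $n$ may grow. We consider $n\le d/2$ i.i.d. centered observations under the sphericity condition. The standardized PC scores have bounded fourth moments and the normalized squared length has a bounded density, both bounds being sufficiently large constants. The dependence among the scores is arbitrary. For every population spectrum, we give necessary and sufficient conditions for the representation to hold throughout this class for all eigenvectors, for the first eigenvector, and for almost all eigenvectors. For identity covariance the conditions are $n=o(d^{1/6})$, $n=o(d^{2/7})$ and $n=o(d^{1/3})$, respectively. Beyond the last threshold, a typical eigenvector is confined to a band of observations of similar length. We find the worst-case order of its width, which is $n^{3/2}d^{-1/2}$ for identity covariance. For the multivariate $t$-distribution with identity covariance and fixed degrees of freedom above four, the thresholds $d^{1/6}$ and $d^{1/3}$ become $d^{1/4}$ and $d^{1/2}$.

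*Key words:* Dual covariance matrix; Eigenvector localization; Geometric representation; HDLSS; Least favorable distribution; Principal component score.

## 1. Introduction

Much of the theory of PCA for high-dimension, low-sample-size (HDLSS) data rests on the rigid geometry of a small sample in a large space. Hall et al. [7], Ahn et al. [1] and Jung and Marron [9] gave conditions under which the dual sample covariance matrix is close to a multiple of the identity. Yata and Aoshima [15] built the noise-reduction methodology on this representation and extended the representation to growing sample sizes. They also described a second one: if the lengths of the observations remain random, each dual eigenvector approaches a coordinate axis. Each sample PC then describes a single observation. They stated this *axis representation* for a fixed sample size (Remark 3 in [15]). See Aoshima et al. [2] for a survey.

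The closest results for matrices of growing order concern the Rosenzweig–Porter model, the sum of a diagonal matrix and an independent Wigner matrix. Its phases were predicted by Kravtsov et al. [10] and studied rigorously by von Soosten and Warzel [12, 13] and Benigni [4]. For recent work, see Cipolloni et al. [5] and Fyodorov et al. [6]. For $n$ observations with identity covariance in dimension $d$, that model suggests that the axis representation lasts until $n\asymp d^{1/2}$, after which an eigenvector occupies about $n^2/d$ observations. However, the assumptions of [15] allow the direction of an observation to depend on its length, so the diagonal and off-diagonal parts may be strongly dependent. We show that both predictions fail in this generality, and we find what replaces them for every population spectrum.

Let $X=[x_1,\dots,x_n]$ have i.i.d. columns in $\mathbb R^d$ with mean zero and covariance matrix $\Sigma=H\Lambda H^T$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Write $Z=(z_{ik})=\Lambda^{-1/2}H^TX$ and $p_i=\lambda_i/\mathrm{tr}(\Sigma)$. We normalize the dual matrix $S_D=n^{-1}X^TX$ as

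$$G=\frac{n}{\mathrm{tr}(\Sigma)}S_D=\Big(\sum_{i=1}^d p_iz_{ik}z_{il}\Big)_{k,l}=\sum_{j=1}^n\mu_j\hat u_j\hat u_j^T,\qquad \mu_1\ge\dots\ge\mu_n,$$

with orthonormal $\hat u_j=(u_{j1},\dots,u_{jn})^T$. Its diagonal elements are $D_k=\|x_k\|^2/\mathrm{tr}(\Sigma)$. Let $k_j$ be the index of the $j$-th largest of them. Throughout, we assume that

$$d\to\infty,\qquad n\to\infty,\qquad n\le d/2,\qquad \sum_{i=1}^dp_i^2\to0. \tag{1}$$

The last requirement is the sphericity condition of [1, 9, 15].

Let $\mathcal P$ be the class of distributions with mean zero and covariance matrix $\Sigma$ such that

**(A-i)** $E(z_{ik}^4)\le M$ for all $i$;

**(A-ii)** $D_k$ has a density bounded by $F$.

Here $M\ge7$ and $F\ge F_0$ are fixed, and $F_0$ is the absolute constant in Proposition 1. These are the assumptions of Remark 3 in [15], with its finiteness condition on the density read as a uniform bound. We say that a convergence in probability *holds over $\mathcal P$* if it holds for every sequence of distributions in $\mathcal P$.

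In Section 2, we introduce a functional of the spectrum and treat all eigenvectors at once. In Section 3, we treat the leading eigenvectors, which give the leading PC scores. In Section 4, we treat typical eigenvectors and give a band representation. In Section 5, we construct the least favorable distributions. In Section 6, we consider the spiked model and the $t$-distribution. The proofs are in the Appendix.

## 2. Axis representation for all eigenvectors

We distinguish three forms of the axis representation, each in probability:

**(R1)** $\min_{j\le n}\|\hat u_j\|_\infty\to1$;

**(R2)** $\|\hat u_1\|_\infty\to1$;

**(R3)** $n^{-1}\sum_{j=1}^n\|\hat u_j\|_\infty\to1$.

Let $\tau_r=\sum_{i\le r}p_i$ and $\beta_r=\sum_{i>r}p_i^2$ for integers $r\ge0$. All three forms are governed by

$$K(t)=\min_{r\ge0}\big\{\tau_r+(t\beta_r)^{1/2}\big\},\qquad t>0. \tag{2}$$

This is a version of the interpolation functional between $\ell_1$ and $\ell_2$; see Holmstedt [8]. The function $K$ is nondecreasing. From (2) and $\beta_r\ge(1-\tau_r)^2/d$, we have

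$$\min\{1,(t/d)^{1/2}\}\le K(t)\le\min\{1,(t\beta_0)^{1/2}\},\qquad K(at)\le a^{1/2}K(t)\quad(a\ge1). \tag{3}$$

**Theorem 1.** *(R1) holds over $\mathcal P$ if and only if*

$$n^2K(n^2)\to0.$$

*In that case $\min_j|u_{jk_j}|\to1$ over $\mathcal P$. If $n^2K(n^2)\to\infty$, there are distributions in $\mathcal P$ for which $P(\min_j\|\hat u_j\|_\infty^2\ge0.9)\to0$.*

**Remark 1.** Comparing the Frobenius norm of the off-diagonal part of $G$ with the smallest gap between the $D_k$ gives (R1) under $n^6\beta_0\to0$. This corresponds to $r=0$ in (2). Theorem 1 shows that this crude condition cannot be improved when $\Sigma=I_d$. It can be improved by a power of $d$ in the presence of strong spikes; see Corollary 1.

## 3. Axis representation for leading PC scores

The $j$-th sample PC scores, with or without noise reduction, are proportional to $\hat u_j$. For fixed $j$, the threshold is different from that of Theorem 1.

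**Theorem 2.** *(R2) holds over $\mathcal P$ if and only if*

$$n^{3/2}K(n^{1/2})\to0.$$

*In that case $|u_{jk_j}|\to1$ over $\mathcal P$ for every fixed $j$. If $n^{3/2}K(n^{1/2})\to\infty$, there are distributions in $\mathcal P$ for which $\|\hat u_1\|_\infty\to0$ in probability.*

**Remark 2.** The form of the condition reflects the fourth-moment assumption. A subpopulation of probability $1/n$ may have scores of variance $n^{1/2}$, and these scores may be perfectly correlated in groups of size $n^{1/2}$. Its members then have normalized inner products of order $n^{1/2}K(n^{1/2})$, while (A-ii) only guarantees gaps of order $1/n$.

**Remark 3.** By (A-i), $\max_k|z_{1k}|=o_p(n^{1/2})$. Hence, when $n^{3/2}K(n^{1/2})\to0$, the angle between $\hat u_1$ and the true score vector $(z_{11},\dots,z_{1n})^T$ tends to $\pi/2$ over $\mathcal P$. This contrasts with the consistency under independent scores in Corollary 3 of [15].

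## 4. Band representation for typical eigenvectors

**Theorem 3.** *(R3) holds over $\mathcal P$ if and only if*

$$nK(n)\to0.$$

*If $nK(n)\to\infty$, there are distributions in $\mathcal P$ for which $n^{-1}\sum_j\|\hat u_j\|_\infty\to0$ in probability.*

A weaker representation survives beyond this threshold. Let $R_k$ be the rank of $D_k$ among $D_1,\dots,D_n$. For an integer $b\ge1$, define

$$L(b)=\frac1n\sum_{j=1}^n\ \sum_{k,l:\,|R_k-R_l|\ge b}u_{jk}^2u_{jl}^2 .$$

If $L(b)$ is small, most eigenvectors put nearly all their mass on at most $2b$ observations that are consecutive in order of length. Note that $L(1)=1-n^{-1}\sum_j\|\hat u_j\|_4^4$. Since $\|u\|_\infty^4\le\|u\|_4^4\le\|u\|_\infty^2$ for a unit vector $u$, (R3) is equivalent to $E\{L(1)\}\to0$.

**Theorem 4.** *There are absolute constants $C,c_0>0$ with the following properties.*

**(i)** *For every distribution in $\mathcal P$ and every $b\ge1$,*

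$$E\{L(b)\}\le C(1+F)\{nK(n)/b\}^{1/2}.$$

**(ii)** *If $1\le b=o(nK(n))$, then $\liminf_{d\to\infty}\sup_{\mathcal P}E\{L(b)\}\ge c_0$.*

Thus, when $nK(n)\to\infty$, it is the exact order of the worst-case band width.

## 5. Least favorable distributions

The idea is to let the length of an observation determine a subspace in which it lies. The subspaces must be arranged so that the covariance matrix is exactly $\Sigma$ and no score has a large fourth moment.

Let $B$ be a power of two, and let $(\chi_{ac})$ be a $B\times B$ Hadamard matrix with entries $\pm1$. Divide the indices $1,\dots,d$ into consecutive groups of size $B$; the last group may be incomplete. Each observation receives a random *label*, which includes a *pattern* $c\in\{1,\dots,B\}$. We set $x=H\Lambda^{1/2}z$, where

$$z_i=\chi_{ac}\,\zeta_g\qquad\text{for } i=(g-1)B+a,\quad 1\le a\le B. \tag{4}$$

Let $w$ be standard exponential, $y$ uniform on $(0,1)$, the $\xi_g$ standard normal, and the $\epsilon_g$ symmetric signs. They are independent of each other and of the label.

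**Law I$(B,q)$**, $q\ge1$. The label $(c,\pm)$ is uniform on its $2B$ values. With $\theta=1\pm c/(2B)$, let

$$\zeta_g=(\theta w)^{1/2}\epsilon_g\quad(g\le q),\qquad \zeta_g=\theta^{1/2}\xi_g\quad(g>q).$$

**Law II$(B)$**, $B\ge2$. The label is $c$. The value $1$ has probability $B^{-2}$, and each other value has probability $(B+1)/B^2$. If $c=1$, let $\zeta_1=(Bw)^{1/2}\epsilon_1$ and $\zeta_g=B^{1/2}\xi_g$ for $g>1$. If $c\ne1$, let $\zeta_g=\{(y+1/2)B/(B+1)\}^{1/2}\epsilon_g$ for all $g$.

**Law III$(B)$.** The label $(c,\pm)$ is uniform on its $2B$ values, and $\zeta_g=\{1\pm(c-y)/(2B)\}^{1/2}\epsilon_g$ for all $g$.

**Proposition 1.** *There is an absolute constant $F_0$ such that, for $M\ge7$ and $F\ge F_0$, the class $\mathcal P$ contains*

**(i)** *Law I$(B,1)$ if $BK(B)\ge1$, and Law I$(B,q)$ if $B\tau_{qB}\ge1$;*

**(ii)** *Law II$(B)$ if $B^3K(B)\ge1$;*

**(iii)** *Law III$(B)$ for every $B$.*

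Law I gives the necessity in Theorems 1 and 3, and Law II gives it in Theorem 2. Theorem 4(ii) uses Law I or Law III, according to which term of (2) dominates.

## 6. Applications

Consider the spiked model of [15],

$$\lambda_i=a_id^{\alpha_i}\quad(i\le m),\qquad \lambda_i=c_i\quad(i>m). \tag{5}$$

Here $m$, $a_i>0$ and $1>\alpha_1\ge\dots\ge\alpha_m>0$ are fixed, and the $c_i$ are bounded away from zero and infinity. We put $\alpha_1=0$ if $m=0$.

**Corollary 1.** *Assume (5) and $n=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$. Each representation holds over $\mathcal P$ if and only if the corresponding inequality holds:*

| Representation | Condition |
|---|---|
| (R1), all eigenvectors | $\gamma<\min\{1/6,\ (1-\alpha_1)/2\}$ |
| (R2), the first eigenvector | $\gamma<\min\{2/7,\ 2(1-\alpha_1)/3\}$ |
| (R3), almost all eigenvectors | $\gamma<\min\{1/3,\ 1-\alpha_1\}$ |

*Moreover, $nK(n)\asymp nd^{\alpha_1-1}+n^{3/2}d^{-1/2}$.*

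In particular, the band contains a vanishing fraction of the sample for every $\gamma<1$.

The axis representation was illustrated in [15] by the multivariate $t$-distribution, whose random scale is independent of the direction. This case agrees with the Rosenzweig–Porter threshold and is far from least favorable.

**Theorem 5.** *Let the $x_k$ have the $d$-variate $t$-distribution with mean zero, covariance matrix $\Sigma$ and fixed degrees of freedom $\nu>4$. Assume $\beta_0=O(1/d)$, as under (5) with $\alpha_1\le1/2$. Then (R1) holds if and only if $n^4/d\to0$, and (R3) holds if and only if $n^2/d\to0$.*

## A. Appendix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms of a matrix. The letter $C$ denotes an absolute constant, except that it may depend on $\nu$ in the proof of Theorem 5. The upper bounds hold for any choice of eigenvectors.

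Let $D=\mathrm{diag}(D_1,\dots,D_n)$ and $A=G-D$. Given $r$, write $A=A_1+A_2$, where $A_1$ collects the terms $i\le r$ and $A_2$ the terms $i>r$. Let $T_k=\sum_{i\le r}p_iz_{ik}^2$. Since $A_1+\mathrm{diag}(T_k)$ is a Gram matrix and the scores are uncorrelated,

$$\begin{gathered}|(A_1)_{kl}|\le(T_kT_l)^{1/2},\qquad\|A_1\|_*\le2\sum_kT_k,\\ E(T_k)=\tau_r,\qquad E(T_k^2)\le M\tau_r^2,\qquad E\|A_2\|_F^2\le n^2\beta_r.\end{gathered} \tag{6}$$

Let $\Delta_k=\min_{l\ne k}|D_k-D_l|$. Put $\omega_{kl}=|D_k-D_l|$ for $l\ne k$ and $\omega_{kk}=\Delta_k$. Define

$$\Omega_k=\mathrm{diag}(\omega_{k1},\dots,\omega_{kn}),\qquad \eta_k=\|\Omega_k^{-1/2}A\Omega_k^{-1/2}\|.$$

The first lemma is a scaled perturbation bound in the spirit of Barlow and Demmel [3].

**Lemma 1.** *If $D_k$ is a diagonal element nearest to $\mu_j$, then $u_{jk}^2\ge1-4\eta_k$.*

*Proof.* We may assume $\eta_k\le1/4$. Let $W=\sum_{l\ne k}\omega_{kl}u_{jl}^2$ and $v_l=\mathrm{sgn}(\mu_j-D_l)u_{jl}$. We have $A\hat u_j=(\mu_jI_n-D)\hat u_j$, and $|\mu_j-D_l|\ge\omega_{kl}/2$ for $l\ne k$. Hence

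$$W/2\le\sum_l|\mu_j-D_l|u_{jl}^2=v^TA\hat u_j\le\eta_k(W+\Delta_k).$$

It follows that $\Delta_k(1-u_{jk}^2)\le W\le4\eta_k\Delta_k$. □

*Proof of sufficiency in Theorem 1.* Choose $r$ attaining $K(n^2)$. Then $\tau_r=o(n^{-2})$, and (6) gives $\|A_2\|_F=o_p(n^{-2})$ and $\max_lT_l=o_p(n^{-3/2})$. By (A-ii), $P(\Delta_l\le t\mid x_l)\le2Fnt$. Thus $1/\min_l\Delta_l=O_p(n^2)$ and, for fixed $t>0$,

$$P\Big(\max_lT_l/\Delta_l>t\Big)\le2Fn^2\tau_r/t\to0.$$

The probability that, for some $k$ and some $i\ge5$, there are $i$ other diagonal elements within $in^{-5/4}$ of $D_k$ is at most

$$n\sum_{i\ge5}\binom ni(2Fin^{-5/4})^i\le n\sum_{i\ge5}(2eFn^{-1/4})^i\to0.$$

Outside this event, use $\omega_{kl}\ge\Delta_l$ for $l=k$ and for the four nearest neighbors of $D_k$. We obtain, simultaneously for all $k$,

$$\eta_k\le\sum_l\frac{T_l}{\omega_{kl}}+\frac{\|A_2\|_F}{\Delta_k}\le5\max_l\frac{T_l}{\Delta_l}+n^{5/4}(\log n)\max_lT_l+\frac{\|A_2\|_F}{\min_l\Delta_l}=o_p(1).$$

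By Lemma 1, each $\hat u_j$ is uniformly close to the axis whose diagonal element is nearest to $\mu_j$. This assignment preserves order, and it is one-to-one by orthogonality. Hence it is $j\mapsto k_j$. □

*Proof of sufficiency in Theorem 2.* Let $\Psi$ be the distribution function of $D_k$ and put $U_k=1-\Psi(D_k)$. The $U_k$ are i.i.d. uniform on $(0,1)$, and $|U_k-U_l|\le F|D_k-D_l|$. Let

$$v_k=U_k+1/n,\qquad V=\mathrm{diag}(v_k),\qquad\eta=\|V^{-1/2}AV^{-1/2}\|.$$

Define $\Gamma$ by $\Gamma_{ii'}=E(z_{i1}z_{i'1}/v_1)$. Then $0\preceq\Gamma\preceq nI_d$. Since $E(v_1^{-2})\le n$, we also have $\Gamma_{ii}\le(Mn)^{1/2}$. Therefore

$$E\frac{(A_1)_{12}^2}{v_1v_2}\le\Big(E\frac{T_1}{v_1}\Big)^2\le Mn\tau_r^2,$$

$$E\frac{(A_2)_{12}^2}{v_1v_2}=\sum_{i,i'>r}p_ip_{i'}\Gamma_{ii'}^2\le\sum_{i>r}p_i^2(\Gamma^2)_{ii}\le M^{1/2}n^{3/2}\beta_r.$$

Bounding the operator norm by the Frobenius norm and minimizing over $r$, we get $\eta=O_p(n^{3/2}K(n^{1/2}))=o_p(1)$.

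We have $D-\eta V\preceq G\preceq D+\eta V$. When $\eta F<1$, the diagonal elements of $D\pm\eta V$ are ordered as those of $D$. Fix $j$ and put $k=k_j$. Weyl's monotonicity theorem gives $|\mu_j-D_k|\le\eta v_k=o_p(1/n)$. The spacings of the uniform order statistics give $1/\Delta_k=O_p(n)$. Thus $D_k$ is nearest to $\mu_j$ with probability tending to one.

Finally, $v_l\le(F+v_k/\Delta_k)\omega_{kl}$ for all $l$. Hence $\eta_k\le(F+v_k/\Delta_k)\eta=o_p(1)$, and Lemma 1 applies. □

*Proof of Theorem 4(i) and of sufficiency in Theorem 3.* For symmetric matrices $Y,Y'$ and $t>0$, Duhamel's formula bounds $e^{\mathrm itY}-e^{\mathrm itY'}$ by $t(Y-Y')$ in both the trace and the Frobenius norm. The operator norm of this difference is at most 2. Hence

$$\|e^{\mathrm itG}-e^{\mathrm it(D+A_2)}\|_F^2\le2t\|A_1\|_*,\qquad\|e^{\mathrm it(D+A_2)}-e^{\mathrm itD}\|_F\le t\|A_2\|_F. \tag{7}$$

Choose $r$ attaining $K=K(n)$. From (6) and (7),

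$$E\sum_{j,k}u_{jk}^2\{1-\cos t(\mu_j-D_k)\}=\tfrac12E\|e^{\mathrm itG}-e^{\mathrm itD}\|_F^2\le n(4tK+t^2K^2).$$

For $|s|\ge h>0$, the average of $1-\cos ts$ over $0\le t\le2/h$ is at least $1/2$. Thus

$$\frac1nE\sum_{j,k}u_{jk}^2\,1\{|\mu_j-D_k|\ge h\}\le C(K/h+K^2/h^2).$$

Suppose that $|R_k-R_l|\ge b$ and that both $D_k$ and $D_l$ are within $h$ of $\mu_j$. Then at least $b$ other diagonal elements are within $2h$ of $D_k$. For each $k$, this has probability at most $4Fnh/b$ by Markov's inequality. Since $\sum_{j,l}u_{jk}^2u_{jl}^2=1$, we obtain

$$E\{L(b)\}\le C(K/h+K^2/h^2)+4Fnh/b.$$

Take $h=(bK/n)^{1/2}$ and recall that $L(b)\le1$. The case $b=1$ gives the sufficiency in Theorem 3. □

We turn to the laws of Section 5. Let $\sigma_g$ be the sum of the $p_i$ in group $g$, and put

$$Q=\tau_{qB}w+\sum_{g>q}\sigma_g\xi_g^2,\qquad s_q^2=\tau_{qB}^2+\sum_{g>q}\sigma_g^2.$$

Every $p_i$ in group $g+1$ is at most $\sigma_g/B$. Hence

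$$\sigma_g^2\ge B\sum_{i\in\text{group }g+1}p_i^2,\qquad\text{and so}\qquad K(B)\le\tau_B+(B\beta_B)^{1/2}\le2s_1. \tag{8}$$

A related comparison of the interpolation functional with block norms was used by Montgomery-Smith [11].

**Lemma 2.** *With $s=s_q$, the density of $Q$ at $x$ is at most $Cs^{-1}\exp\{-|x-1|/(4s)\}$.*

*Proof.* Let $t=\pm1/(4s)$. Since $E(Q)=1$ and every weight in $Q$ is at most $s$, we have $Ee^{t(Q-1)}\le C$. Exponential tilting by $t$ gives a sum of the same form, with each weight multiplied by a factor in $[2/3,2]$. It suffices to bound the tilted density by $C/s$.

If $\tau_{qB}\ge s/3$, the exponential summand gives this bound. Otherwise $\sigma_g\le\tau_{qB}<s/3$ and $\sum_{g>q}\sigma_g^2\ge8s^2/9$. By concavity of the logarithm, the tilted characteristic function at $v$ then has modulus at most

$$\prod_{g>q}(1+\sigma_g^2v^2)^{-1/4}\le(1+s^2v^2/9)^{-2}.$$

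Fourier inversion gives the bound. □

*Proof of Proposition 1.* In each law, the $\zeta_g$ carry independent symmetric signs, and $E(\zeta_g^2\,1\{\text{pattern}=c\})=1/B$ for all $g$ and $c$. By (4) and the orthogonality of the rows of $(\chi_{ac})$, the vector $z$ has mean zero and identity covariance matrix. Direct calculation gives $E(z_i^4)\le7$.

Under Law I, $D_k$ is distributed as $\theta Q$. The values of $\theta$ lie in $[1/2,3/2]$ and are at least $1/(2B)$ apart. By Lemma 2, the density of $D_k$ at $x$ is at most

$$\frac{C}{Bs_q}\sum_\theta e^{-|x-\theta|/(6s_q)}\le C\Big(1+\frac1{Bs_q}\Big).$$

Together with (8) and $s_q\ge\tau_{qB}$, this gives (i). Under Law II, the density is at most $2+C/(B^3s_1)$, which gives (ii). Under Law III, $D_k$ is uniform on $[1/2,3/2]$. □

**Lemma 3.** *Under Laws I and II, the nonzero eigenvalues of $G$ are almost surely simple. Under Law I$(B,q)$ with $B=O(d^{1/2})$ and $qB\le d/4$, all eigenvalues are simple with probability tending to one.*

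*Proof.* Given the labels, the signs and the directions of the $x_k$, their lengths are independent and have densities. The rank of $G$ is then fixed. Remove the zero roots from the characteristic polynomial. The discriminant of what remains is a polynomial in the squared lengths. It does not vanish when the lengths have widely different orders of magnitude, so it is almost surely nonzero.

For the second assertion, restrict $Z$ to the complete groups with $g>q$. There are at least $3d/(4B)-1$ of them. Restricted columns with different patterns are orthogonal. Those with a common pattern are almost surely linearly independent if their number does not exceed the number of these groups. Their number is binomial with mean at most $d/(2B)$. By Chernoff's bound, $Z$ has rank $n$ except with probability at most $Be^{-d/(CB)}=o(1)$. □

**Lemma 4.** *Consider Law I$(B,1)$ or Law II$(B)$, and condition on the labels. Let $I_1,\dots,I_N$ be disjoint sets of observations, each with a common label, which is 1 in the case of Law II. Then $X=X^\circ O$, where $O$ has orthogonal blocks $O_{I_1},\dots,O_{I_N}$ and is the identity elsewhere, and $X^\circ,O_{I_1},\dots,O_{I_N}$ are independent. The law of $O_I$ depends only on $\ell=|I|$. Moreover:*

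**(i)** *the numbers $\rho_\ell=\max_{\|v\|=1}E\|O_I^Tv\|_4^4$ satisfy $\rho_\ell\to0$ and $\sup_{\ell\ge2}\rho_\ell<1$;*

**(ii)** *for $\ell=2$ and $v\ne0$, the polar angle of $O_I^Tv$ has a density bounded by $1/4$.*

*Proof.* Consider the matrix $(\zeta_{gk})$ with $k\in I$. Up to a common constant factor, its first row $a$ has density $e^{-\|a\|^2}\prod_k|a_k|$, and its other rows are independent standard normal vectors. The form of the density shows that $\|a\|$ is independent of $a/\|a\|$.

Let $O_I$ be uniform among the orthogonal matrices with first row $a/\|a\|$. Right multiplication by $O_I^T$ sends $a$ to $(\|a\|,0,\dots,0)$ and leaves the other rows standard normal. The result is independent of $O_I$, which proves the factorization.

The law of $O_I$ is absolutely continuous with respect to Haar measure. Thus, for $\ell\ge2$, $O_I^Tv$ is almost surely not on an axis, and compactness of the sphere gives $\rho_\ell<1$. Further, $O_I^Tv$ is a combination, with coefficients of modulus at most one, of $a/\|a\|$ and a uniform unit vector in $a^\perp$. The squared coordinates of $a/\|a\|$ are uniform on the simplex. Hence

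$$\rho_\ell\le8\Big\{\frac{2}{\ell+1}+\frac{3\ell}{\ell^2-1}\Big\}\to0.$$

For $\ell=2$, the polar angle of $a$ has density $|\sin2\varphi|/4$, which gives (ii). □

For $e\in\{1,3\}$, let $B_e$ be the smallest power of two with $B_e^eK(B_e)\ge1$. From (1) and (3), we have $B_e\to\infty$ and $B_e\le2d^{1/3}$. For any sequence $t\ge1$, (3) and the monotonicity of $K$ also give

$$\liminf t^eK(t)>0\ \Longrightarrow\ B_e=O(t),\qquad t^eK(t)\to\infty\ \Longrightarrow\ B_e=o(t). \tag{9}$$

In the next three proofs, we pass to a subsequence on which the quantity in the theorem is bounded away from zero. We write $u_j^\circ$ for the eigenvectors of $X^{\circ T}X^\circ$, and $u_{j,I}^\circ$ for their restrictions to $I$. For a simple eigenvalue, $\hat u_j=\pm O^Tu_j^\circ$. We put $\rho_0=\rho_1=1$.

*Proof of the remaining assertions of Theorem 1.* Use Law I$(B_1,1)$. Let $N$ be the largest number of disjoint pairs of observations with a common label, and apply Lemma 4 to such a family of pairs. For each pair $I$, let $j(I)$ maximize $\|u_{j,I}^\circ\|$.

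Suppose that the eigenvalues are simple and $\min_j\|\hat u_j\|_\infty^2\ge0.9$. Then every coordinate is the dominant coordinate of exactly one eigenvector, so the dominant coordinate of $\hat u_{j(I)}$ lies in $I$. Hence $O_I^Tu_{j(I),I}^\circ$ makes an angle of at most $\arctan(1/3)<1/3$ with one of the four half-axes. Given $X^\circ$, these $N$ events are independent, and each has probability at most $2/3$ by Lemma 4(ii). With Lemma 3, we obtain

$$P\Big(\min_j\|\hat u_j\|_\infty^2\ge0.9\Big)\le E\{(2/3)^N\}+o(1).$$

We have $P(N=0)\le\exp\{-n(n-1)/(4B_1)\}$, and $B_1=O(n^2)$ by (9). Thus (R1) fails.

If $n^2K(n^2)\to\infty$, then $B_1=o(n^2)$. Split the sample into any fixed number of nearly equal parts. Each part contains a pair with probability tending to one, so $N\to\infty$ in probability. □

*Proof of the remaining assertions of Theorem 3.* Use Law I$(B_1,1)$, and apply Lemma 4 to the full label classes. For each class $I$, we have $\sum_j\|u_{j,I}^\circ\|^4\le\sum_j\|u_{j,I}^\circ\|^2=|I|$. Hence

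$$\frac1nE\sum_j\|\hat u_j\|_4^4\le\frac1nE\sum_I|I|\rho_{|I|}+o(1)=E(\rho_{1+\ell})+o(1),$$

where $\ell$ is binomial with parameters $n-1$ and $1/(2B_1)$. By (9), $B_1=O(n)$, so the right side is bounded away from one. If $nK(n)\to\infty$, then $B_1=o(n)$ and the right side tends to zero. □

*Proof of the remaining assertions of Theorem 2.* Use Law II$(B_3)$. Let $I$ be the set of observations with label 1. Its size $\ell$ is binomial with parameters $n$ and $B_3^{-2}$.

For $k\in I$, $D_k$ is distributed as $B_3Q$ with $q=1$. Lemma 2 gives $P(Q\le x)\le Cx$ for $x\le1/2$. Thus $\mu_1\to\infty$ in probability on $\{\ell\ge1\}$. For $k\notin I$, we have $\mu_1u_{1k}^2\le D_k\le3/2$, so that $\sum_{k\notin I}u_{1k}^4\le3/(2\mu_1)$. Lemmas 3 and 4 now give

$$E\|\hat u_1\|_4^4\le E(\rho_\ell)+o(1).$$

By (9), $B_3^2=O(n)$, so the right side is bounded away from one. If $n^{3/2}K(n^{1/2})\to\infty$, then $B_3^2=o(n)$ and the right side tends to zero. □

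*Proof of Theorem 4(ii).* Note that $b=o(n)$ and $nK(n)\to\infty$. For $\psi>0$ with $\psi b/n\to0$, let $\phi_k=e^{\mathrm i\psi D_k}$, $\Phi=\mathrm{diag}(\phi_k)$ and

$$\mathcal V=n-\sum_j|\hat u_j^T\Phi\hat u_j|^2=\frac12\sum_{j,k,l}u_{jk}^2u_{jl}^2|\phi_k-\phi_l|^2.$$

Let $\delta_k=\max\{|D_k-D_l|:|R_k-R_l|<b\}$. Then $\mathcal V\le2nL(b)+\sum_k\min(2,\psi\delta_k)$.

Fix $x>0$. In expectation, at most $n/x+b$ of the $\delta_k$ involve a diagonal element larger than $x$. The remaining $\delta_k$ sum to at most $2bx$, since each spacing is counted at most $2b$ times. Letting $x\to\infty$ slowly, we obtain

$$E(\mathcal V)\le2nE\{L(b)\}+o(n). \tag{10}$$

It remains to find a law in $\mathcal P$ and a value of $\psi$ for which $E(\mathcal V)/n$ is bounded below by an absolute constant. Let $r=\lceil n/8\rceil$ and $h=(n\beta_r)^{1/2}$, so that $\tau_r+h\ge K(n)$. By passing to subsequences, it suffices to treat two cases.

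*Case 1: $h=O(\tau_r)$.* Take a power of two $B\in[1/\tau_r,2/\tau_r)$, and let $q=\lceil r/B\rceil$. Then Law I$(B,q)$ belongs to $\mathcal P$. Since $B=O(1/K(n))$, we have $B=o(n)$ and $B=O(d^{1/2})$, so Lemma 3 applies. Put $\tau=\tau_{qB}$ and $\psi=8/\tau$. Then $\psi b/n\to0$.

Let $\phi_k^\circ=\exp\{\mathrm i\psi\theta_k(1-\tau+\tau w_k)\}$ and $\Phi^\circ=\mathrm{diag}(\phi_k^\circ)$. We have

$$E|\phi_k-\phi_k^\circ|^2\le C\psi^2\sum_{g>q}\sigma_g^2\le C\psi^2B\beta_r=O(B/n)=o(1). \tag{11}$$

Condition on the labels, the $w_k$ and the signs $\epsilon_{gk}$. Let $I$ be a label class of size $\ell$. Let $\Pi$ be the projection onto the subspace of $\mathbb R^I$ orthogonal to the vectors $(\zeta_{gk})_{k\in I}$, $g\le q$. Its rank $\ell'$ is at least $\ell-q$. Rotations of this subspace preserve the conditional law of $X$. Thus, on the event $\mathcal S$ that the eigenvalues are simple, we may give $\Pi\hat u_{j,I}$ a uniformly random direction in the subspace.

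For a uniform unit vector $v$ in the subspace and a fixed vector $a$,

$$E|a^T\Phi_I^\circ v|\le\|a\|/\sqrt{\ell'},\qquad E|v^T\Phi_I^\circ v|\le|\mathrm{tr}(\Pi\Phi_I^\circ)|/\ell'+C/\sqrt{\ell'}.$$

We have $\sum_j\|\Pi\hat u_{j,I}\|^2=\ell'$ and $\sum_j\|\hat u_{j,I}-\Pi\hat u_{j,I}\|^2=\ell-\ell'\le q$. Also $|\mathrm{tr}(\Pi\Phi_I^\circ)|\le|\mathrm{tr}\,\Phi_I^\circ|+q$. Hence the conditional expectation of $1_{\mathcal S}\sum_j|\hat u_{j,I}^T\Phi_I^\circ\hat u_{j,I}|$ is at most

$$2q+|\mathrm{tr}\,\Phi_I^\circ|+C\sqrt\ell.$$

This bound is trivially true when $\ell'=0$.

Given only the labels, the $\phi_k^\circ$ are independent, and their means have modulus $(1+64\theta_k^2)^{-1/2}<1/4$. Thus $E|\mathrm{tr}\,\Phi_I^\circ|\le\ell/4+\sqrt\ell$. Summing over the $2B$ classes and using (11) and $qB\le r+B$, we get

$$E\sum_j|\hat u_j^T\Phi\hat u_j|\le4Bq+n/4+C(Bn)^{1/2}+o(n)\le3n/4+o(n).$$

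Since $|\hat u_j^T\Phi\hat u_j|\le1$, it follows that $E(\mathcal V)\ge n/4-o(n)$.

*Case 2: $\tau_r=o(h)$.* We have $h^2\le np_{r+1}\le8\tau_r=o(h)$, so $h\to0$. Take a power of two $B\in[1/h,2/h)$, and use Law III$(B)$ with $\psi=4\pi B$. Again $B=o(n)$ and $\psi b/n\to0$.

Given the labels and the lengths, $(A_2)_{12}$ is a weighted sum of independent signs with variance at most $CB\beta_r$. Its unconditional variance is $\beta_r$, so $E(A_2)_{12}^4\le CB\beta_r^2$. We expand $\mathrm{tr}(A_2^4)$ into closed walks with four, three and two distinct vertices. Since $z_{ik}^2\le3/2$,

$$E\,\mathrm{tr}(A_2^4)\le n^4\sum_{i>r}p_i^4+Cn^3\beta_r^2+Cn^2B\beta_r^2\le Cnh^4 \tag{12}$$

for large $d$. Let $t=\vartheta/h$, where $0<\vartheta\le1$ is fixed. Applying Duhamel's formula twice gives

$$e^{\mathrm it(D+A_2)}=e^{\mathrm itD}+Y+Y',\qquad Y=\mathrm i\int_0^te^{\mathrm i(t-s)D}A_2e^{\mathrm isD}\,ds,\qquad\|Y'\|_F\le t^2\{\mathrm{tr}(A_2^4)\}^{1/2}.$$

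If $k$ and $l$ have a common label, then $t|D_k-D_l|\le1$, so $|Y_{kl}|\ge t|(A_2)_{kl}|/2$. Given a common label, $\phi_k$ and $\phi_l$ are independent and uniform on the unit circle. Given the lengths as well, (8) shows that $(A_2)_{kl}$ has variance at least $B\beta_{r+2B}/4$. Moreover, $\beta_r-\beta_{r+2B}\le2Bp_{r+1}^2=o(\beta_r)$. Therefore

$$E\|\Phi Y-Y\Phi\|_F^2\ge\frac{n(n-1)}{2B}\cdot\frac{t^2}4\cdot2\cdot\frac{B\beta_{r+2B}}4=\{1-o(1)\}\frac{n\vartheta^2}{16}.$$

By (6) and (7), $E\|e^{\mathrm itG}-e^{\mathrm it(D+A_2)}\|_F^2\le4nt\tau_r=o(n)$. Since $\Phi$ commutes with $D$, these bounds and (12) give

$$\big(E\|\Phi e^{\mathrm itG}-e^{\mathrm itG}\Phi\|_F^2\big)^{1/2}\ge n^{1/2}\{\vartheta/4-C\vartheta^2-o(1)\}.$$

The matrix $\Phi'=\sum_j(\hat u_j^T\Phi\hat u_j)\hat u_j\hat u_j^T$ commutes with $G$, and $\|\Phi-\Phi'\|_F^2=\mathcal V$. Hence the left side is at most $2\{E(\mathcal V)\}^{1/2}$. A small absolute value of $\vartheta$ gives the required bound, and (10) completes the proof. □

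*Proof of Corollary 1.* Under (5), $\mathrm{tr}(\Sigma)\asymp d$. For $t\ge1$ we have $K(t)\ge p_1$. Combining this with (3) and with the choice $r=m$ in (2), we obtain

$$K(t)\asymp\min\{1,\ d^{\alpha_1-1}+(t/d)^{1/2}\}.$$

The assertions follow from Theorems 1–3. □

*Proof of Theorem 5.* Normalize $\mathrm{tr}(\Sigma)=1$. Write $x_k=w_k^{1/2}y_k$, where now $y_k\sim N_d(0,\Sigma)$, and $w_k$ is independent of $y_k$ and distributed as $(\nu-2)/\chi_\nu^2$. The density $f$ of $w_k$ satisfies $\sup_w(1+w)f(w)<\infty$, and $E(w_k^{-1})<\infty$.

For sufficiency we use spectral averaging, an idea due to Wegner [14]. Fix $k$, and condition on everything except $w=w_k$. Delete row and column $k$ from $G$, and let $\mu_\alpha'$ be the eigenvalues of the remaining matrix. Let $w^{1/2}a=w^{1/2}(a_\alpha)$ be the off-diagonal part of the deleted column, written in the corresponding eigenbasis. Almost surely, the $\mu_\alpha'$ are distinct and the $a_\alpha$ are nonzero. The eigenvalue equation and first-order perturbation give

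$$u_{jk}^2=\frac1{1+wS(\mu_j)},\qquad S(x)=\sum_\alpha\frac{a_\alpha^2}{(\mu_\alpha'-x)^2},\qquad w\frac{d\mu_j}{dw}=\mu_ju_{jk}^2.$$

By interlacing, the functions $w\mapsto\mu_j$ have disjoint ranges. Changing variables, we obtain

$$\int\sum_{j:\,\mu_j\ge w/4}u_{jk}^2(1-u_{jk}^2)f(w)\,dw\le C\int\min\{1,S(x)\}\,dx\le C\sum_\alpha|a_\alpha|\le Cn^{1/2}\|a\|.$$

Next, $\sum_ju_{jk}^2(\mu_j-D_k)^2=w\|a\|^2$. If $\|y_k\|^2\ge1/2$, it follows that

$$\sum_{j:\,\mu_j<w/4}u_{jk}^2\le\min(1,16\|a\|^2/w)\le4\|a\|w^{-1/2}.$$

We have $P(\|y_k\|^2<1/2)\le8\beta_0$ and $E\|a\|^2\le n\beta_0$. Hence $E\{L(1)\}\le Cn\beta_0^{1/2}$. This gives (R3) when $n^2/d\to0$. Since $nL(1)=\sum_j(1-\|\hat u_j\|_4^4)$, it gives (R1) when $n^4/d\to0$.

For necessity, divide $[1,2]$ into $\lceil4d^{1/2}\rceil$ equal intervals, and condition on $w_1,\dots,w_n$. Suppose that $w_k$ and $w_l$ lie in the same interval, and let

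$$J_{kl}=2-\sum_j(u_{jk}^4+u_{jl}^4)\in[0,2].$$

By Pinsker's inequality, replacing $w_l$ by $w_k$ changes the conditional law of $X$ by at most $1/8$ in total variation. After the replacement, the law is invariant under rotations of columns $k$ and $l$. The mean of $\cos^4\varphi+\sin^4\varphi$ is $3/4$, so $J_{kl}$ then has mean at least $1/2$. Under the original conditional law, its mean is therefore at least $1/4$.

Each interval has probability of order $d^{-1/2}$. If $n^4/d$ is bounded away from zero, such a pair exists with probability bounded away from zero. Since (R1) implies $\max_{k\ne l}J_{kl}\to0$ in probability, (R1) fails. If $n^2/d$ is bounded away from zero, the expected number of disjoint such pairs is of order $n$. The sum of the $J_{kl}$ over disjoint pairs is at most $nL(1)$, so (R3) fails. □
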